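\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ob}{\overline{\beta}}
\begin{document}

\title{Deterministic error and perturbation bounds for general absolute value
equations, with a nearly optimal range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error of an approximate solution of the absolute value equation $Ax-B|x|=b$
of order $n$ is controlled by $\oa(A,B)=\max\|(A-BD)^{-1}\|$, where $D$ runs over
the diagonal matrices with entries in $[-1,1]$. The standard computable estimates
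of $\oa$ can fail even when the equation stays uniquely solvable after $B$ is
multiplied by a factor of order $n$. We give a deterministic algorithm that, for
all $A,B$ and $1\le K\le n$, returns a number between $\oa(A,B)$ and
$2\oa(A,KB)$. Its running time is $(2n/K)^{O(n/K)}$ times a polynomial, and so is
polynomial for $K=n\log\log n/\log n$. Under the satisfiability hypothesis, no
polynomial-time algorithm reaches $K=n/(\log n)^{1+\varepsilon}$. We obtain
componentwise perturbation bounds of the same kind, and a deterministic
polynomial-time approximation of the componentwise distance to singularity within
a factor $o(n)$. The main tool is a local-to-global theorem: the sign-real spectral
radius of every matrix is controlled by its cycle products and by one explicit
family of small principal submatrices.
\end{abstract}

\section{Introduction}

We study the general absolute value equations (AVEs)
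\begin{equation}\label{p1}
Ax-B|x|=b
\end{equation}
and
\begin{equation}\label{p2}
Ax-|Bx|=b,
\end{equation}
with $A,B\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$. Let $\mathcal D$ be the set
of diagonal matrices with entries in $[-1,1]$. For $t\ge0$ put
\[
\oa(t)=\max_{D\in\mathcal D}\|(A-tBD)^{-1}\|,\qquad
\ob(t)=\max_{D\in\mathcal D}\|(A-tDB)^{-1}\|,
\]
with the value $\infty$ if one of the matrices is singular. Both functions are
nondecreasing. Write $\oa=\oa(1)$ and $\ob=\ob(1)$. Equation (\ref{p1}) has a
unique solution $x^*$ for every $b$ exactly when $\oa<\infty$ \cite{WuShen}. In
that case Wu and Li \cite{WuLi} proved
\begin{equation}\label{eb}
\|x-x^*\|\le\oa\,\|r(x)\|,\qquad r(x)=Ax-B|x|-b,
\end{equation}
as did Zamani and Hlad\'{\i}k \cite{ZH} for $B=I$. The constant $\ob$ plays the
same role for (\ref{p2}). These constants also govern the perturbation bounds of
\cite{WuLi} and the bounds of Chen and Xiang \cite{CX06,CX07} for the linear
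complementarity problem (LCP).

Computing $\oa$ is NP-hard \cite{ZH}. Wu and Li therefore looked for computable
estimates that do not depend on a special matrix type. They found three, valid
respectively when
\begin{equation}\label{three}
\rho(|A^{-1}B|)<1,\qquad \sigma_{\min}(A)>\sigma_{\max}(B),\qquad
\sigma_{\max}(A^{-1}B)<1,
\end{equation}
the last with $B$ nonsingular. How far can computable estimates be pushed?

To measure this, call an algorithm a \emph{$K$-estimator} if it always returns an
upper bound for $\oa$, and the bound is finite whenever $\oa(K)<\infty$. The ideal
value is $K=1$. The first estimate of Wu and Li is an $O(n)$-estimator by a theorem
of Rump \cite{Rump97}, and an $n$-estimator by its recent sharp form, due to Zhang
\cite{Zhang}. All three conditions (\ref{three}) together do not reach any $K<n/2$
(Section 6).

The factor $n$ is also the best published guarantee that we know of for the
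componentwise distance to singularity with general weights \cite{Rump99,Zhang}.
Exact computation of that distance is NP-hard \cite{PR}; see \cite{HH} for other
algorithms. Ma, V\'egh and Vladu \cite{MVV} recently used Rump's theory to obtain
algorithms and hardness results for LCPs. Inapproximability results for the more
general real structured singular value are due to Toker and Fu; see \cite{Fu}.

The contributions of this paper are as follows.
\begin{itemize}
\item We prove a local-to-global theorem for the sign-real spectral radius, with an
explicit family of index sets that works for all matrices at once (Theorems
\ref{thm:local} and \ref{thm:family}).
\item For all $A,B$ and $1\le K\le n$ we compute, deterministically, a number
$\widehat\alpha$ with $\oa\le\widehat\alpha\le2\oa(K)$, and likewise for $\ob$
(Theorem \ref{thm:main}). The time is polynomial for $K=n\log\log n/\log n$.
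\item We compute componentwise bounds that hold uniformly over entrywise
perturbations of $A$ and $B$. We also approximate the componentwise distance to
singularity within $O(n\log\log n/\log n)$ in polynomial time (Section 3). These
factors depend on the order $n$ only, although there are up to $2n^2$ uncertain
entries.
\item Under the satisfiability hypothesis, we show that the threshold for
polynomial time is $K=n/(\log n)^{1\pm o(1)}$ (Section 4).
\end{itemize}

Section 2 treats error bounds and Section 3 perturbation bounds. Section 4 proves
the lower bound. Section 5 applies the results to the LCP, Section 6 gives an
example, and Section 7 concludes.

\medskip
We end this section with notation and known facts. We write
$[n]=\{1,\dots,n\}$, $e_j$ for the unit vectors and $\one$ for the all-ones vector.
For $S\subseteq[n]$, $C_S$ is the principal submatrix of $C$ on $S$, and $P_S$ is
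the coordinate projection onto $S$. The symbol $\|\cdot\|$ denotes a $p$-norm and
the induced norm of a matrix or row vector. In algorithmic statements the data are
rational and $p\in\{1,2,\infty\}$. We abbreviate
\[
\mathcal T(n,K)=(2n/K)^{O(n/K)}\cdot(\text{input length})^{O(1)},
\]
with absolute implied constants.

The \emph{sign-real spectral radius} \cite{Rump97} of a real square matrix is
\[
\rho_s(C)=\max\{\lambda\ge0:\ |Cx|\ge\lambda|x|\text{ for some }x\ne0\}.
\]
It is $0$ for the empty matrix. The \emph{maximum cycle mean} $\zeta(C)$ is the
largest value of $|c_{i_1i_2}c_{i_2i_3}\cdots c_{i_li_1}|^{1/l}$ over $l\ge1$ and
distinct $i_1,\dots,i_l$. We use three facts from \cite{Rump97}; see also
\cite[Section 2]{MVV}.
\begin{description}
\item[(F1)] For $\lambda>0$, we have $\rho_s(C)\ge\lambda$ if and only if
$\lambda I-CD$ is singular for some $D\in\mathcal D$. Moreover, $\rho_s$ is invariant
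under diagonal similarity and under sign changes of columns, and
$\rho_s(C_S)\le\rho_s(C)$.
\item[(F2)] If $\tau>0$ and $\zeta(C)\le\tau$, then a diagonal similarity makes all
entries of $C$ at most $\tau$ in absolute value.
\item[(F3)] (Rump's cycle inequality.)
$\zeta(C)\le(3+2\sqrt2)\rho_s(C)\le6\rho_s(C)$.
\end{description}
The condition $\zeta(C)\le\tau$ can be tested in polynomial time from the first $n$
powers of $|C|$ in $(\max,\times)$ arithmetic.

\section{Error bound}

\subsection{A local-to-global framework}

In this subsection and the next, for $C\in\mathbb{R}^{n\times n}$ we write
\[
f(a)=\det(I-C\diag(a)),\qquad a\in\mathbb{R}^n.
\]
This function is affine in each coordinate. Call $S\subseteq[n]$ \emph{good} if
$\rho_s(C_S)\le\frac12$, and \emph{bad} otherwise. Subsets of good sets are good. We
show that a zero of $f$ with small $1$-norm forces a small bad set. The first step
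is an a priori bound, in the spirit of \cite{MP}.

\begin{lemma}\label{lem:apriori}
Let $C$ have order $m$, with $|c_{ij}|\le\frac12$ and $\rho_s(C)\le\frac12$. Then
\[
2^{-m}\le\det(I-C)\le(3/2)^m .
\]
If $x=Cx+v$ and $\|v\|_\infty\le1$, then $1+\frac12\|x\|_1\le2^m$.
\end{lemma}

\begin{proof}
By (F1), the affine function $t\mapsto f(1,\dots,1,t)$ has no zero in $(-2,2)$. So
the ratio of its values at $1$ and at $0$ lies in $[\frac12,\frac32]$. The first
claim follows by induction on $m$.

For the second, order the indices so that $|x_1|\ge\dots\ge|x_m|$, and put
$s_j=1+\frac12\sum_{l>j}|x_l|$. Since $\rho_s(C_{[j]})\le\frac12$, some $i\le j$
satisfies $|\sum_{l\le j}c_{il}x_l|\le\frac12|x_i|$. Row $i$ of the equation gives
$|x_i|\le\frac12|x_i|+s_j$. Hence $|x_j|\le|x_i|\le2s_j$, so $s_{j-1}\le2s_j$. As
$s_m=1$, we get $s_0\le2^m$.
\end{proof}

\begin{theorem}\label{thm:local}
Let $|c_{ij}|\le\frac12$, and let $f(a)=0$ with $\|a\|_\infty\le1$. Let the random
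set $S$ contain each $j$ independently with probability $|a_j|$. Then
\begin{equation}\label{local}
\Ex\big[4^{|S|}\,1_{\{S\text{ is bad}\}}\big]\ge2^{-\|a\|_1}.
\end{equation}
\end{theorem}

\begin{proof}
After changing signs of columns, we may assume $a\ge0$. Choose $y$ with
$y^T=y^TC\diag(a)$ and $\|y\|_1=1$. Put $w=C^Ty$ and $v=\operatorname{sign}(y)$.
Then $|w_j|\le\frac12$, $y_j=a_jw_j$ and $y^Tv=1$.

Let $\xi$ be the indicator vector of $S$, and put
$g(S)=\operatorname{adj}(I-CP_S)v$. Multiplying $(I-CP_S)g(S)=f(\xi)v$ by $y^T$
gives
\begin{equation}\label{ident}
f(\xi)=\sum_jw_j(a_j-\xi_j)g_j(S).
\end{equation}
By Cramer's rule, $g_j(S)$ does not involve column $j$ of $I-CP_S$. Hence
$g_j(S)=g_j(S\setminus\{j\})$.

Let $T$ be good and $x=(I-CP_T)^{-1}v$. Then $x_T=C_Tx_T+v_T$ and
$\|x\|_\infty\le1+\frac12\|x_T\|_1$. Lemma \ref{lem:apriori} therefore gives
\[
\|g(T)\|_\infty=\det(I-C_T)\|x\|_\infty\le3^{|T|}.
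\]
Let $\chi$ be the indicator of the good sets. Conditioning on
$T=S\setminus\{j\}$, we obtain
\[
\Ex[\chi(S)(a_j-\xi_j)g_j(S)]
=a_j(1-a_j)\,\Ex\big[g_j(T)\big(\chi(T)-\chi(T\cup\{j\})\big)\big].
\]
The difference vanishes unless $T$ is good and $T\cup\{j\}$ is bad. So the absolute
value of the right side is at most
\[
a_j\,\Ex\big[3^{|T|}(1-\chi(T\cup\{j\}))\big]
=\Ex\big[\xi_j3^{|S|-1}(1-\chi(S))\big].
\]
Now multiply (\ref{ident}) by $\chi(S)$ and take expectations. Using Lemma
\ref{lem:apriori} on the left gives
\[
\Ex[\chi(S)2^{-|S|}]\le\Ex[\chi(S)f(\xi)]
\le\tfrac12\Ex\big[(1-\chi(S))|S|3^{|S|-1}\big].
\]
Since $2^{-m}+\frac12m3^{m-1}\le4^m$ for integers $m\ge0$, it follows that
$\Ex[2^{-|S|}]\le\Ex[(1-\chi(S))4^{|S|}]$. Finally,
$\Ex[2^{-|S|}]\ge2^{-\|a\|_1}$ by Jensen's inequality.
\end{proof}

Averaging adjugates over random subsets is also the basis of determinantal
averaging \cite{DM}. The point here is that the average can be restricted to the
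good sets, where Lemma \ref{lem:apriori} applies.

\begin{cor}\label{cor:weight}
Under the assumptions of Theorem \ref{thm:local}, for any weights $\omega_j\ge0$
there is a bad set $S$ with
\[
\omega(S):=\sum_{j\in S}\omega_j\le6\sum_j|a_j|2^{\omega_j}.
\]
In particular, some bad set has at most $12\|a\|_1$ elements.
\end{cor}

\begin{proof}
Put $\Omega=\sum_j|a_j|2^{\omega_j}$. The sets with $\omega(S)>6\Omega$ contribute
at most
\[
2^{-6\Omega}\,\Ex[4^{|S|}2^{\omega(S)}]\le2^{-6\Omega}\exp(4\Omega-\|a\|_1)
<2^{-\|a\|_1}
\]
to the left side of (\ref{local}), because $a\neq0$. So some other set is bad.
\end{proof}

\subsection{An explicit family of principal submatrices}

Corollary \ref{cor:weight} suggests inspecting all sets of size $O(k)$, where
$k=\|a\|_1$. There are $n^{O(k)}$ of them, which is polynomial only for bounded $k$.
We reduce the number to $k^{O(k)}n^{O(1)}$. The idea is to move almost all of the
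mass of a zero of $f$ onto a much smaller index set, taken from a short list.

Let $q\le N$ be powers of two, and let $V$ be a set of $qN$ indices. Split $V$, in
increasing order, into $N$ groups of size $q$, labelled by the field
$\mathbb F_N$. Fix a map $\mathbb F_N\to[q]$ with fibres of equal size. By
evaluation at the labels, each polynomial of degree less than $20$ over
$\mathbb F_N$ picks one index from every group. We call the resulting $N^{20}$
subsets the \emph{selections} of $V$. In a random selection, the choices in the
groups are uniform and $20$-wise independent.

\begin{lemma}\label{lem:thin}
Let $|c_{ij}|\le\frac12$, $k\ge1$ and $N\ge(20k)^{200}$. Suppose that $f(d+u)=0$,
where $d$ is supported on $V$, $\|d\|_\infty\le k/|V|$ and $\|u\|_1\le\frac12$. Then
there are a selection $V'$, a vector $d'$ supported on $V'$, and a vector $w$
supported on $V$, such that
\[
f(d'+u+w)=0,\qquad\|d'\|_\infty\le k/N,\qquad\|w\|_1\le N^{-1/200}.
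\]
\end{lemma}

\begin{proof}
By Hadamard's inequality, the homogeneous part of degree $j$ of $f(a)$ is at most
$j^{j/2}(\|a\|_1/2)^j/j!$ in absolute value. This is at most $(\|a\|_1/2)^j$, and
also at most $\|a\|_1^j/\sqrt{j!}$. Summing, with the Cauchy--Schwarz inequality in
the second case, gives
\begin{equation}\label{crude}
f(u)\ge\tfrac12,\qquad |f(a)|\le2\exp(\|a\|_1^2)\quad\text{for all }a.
\end{equation}
Put
\[
Q=N^{1/100}\ge400k^2,\qquad h=Q^2,\qquad J=Q^3,\qquad\delta=\exp(-Q),
\]
and write $\phi(x)=f(u+x)$ for $x\in\mathbb{R}^V$. Since $\phi(0)\ge\frac12$ and
$\phi(d)=0$, we may shrink $d$ by a scalar factor so that $\phi(d)=\delta$.

\emph{Step 1: a stable point near $d$.} As in Ekeland's variational principle
\cite{Ek}, let $w^0$ maximize $|\phi(d+w)|\exp(-h\|w\|_1)$ over the compact set
\[
\{w\in\mathbb{R}^V:\ \|w\|_1\le13k,\ \phi(d+w)\le\delta\}.
\]
The maximum is at least $\delta$, and $|\phi(d+w)|\le\exp(Q)$ on this set by
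(\ref{crude}). Hence $\|w^0\|_1\le2/Q$. Put $x^0=d+w^0$ and
$m=|\phi(x^0)|>0$. We claim that
\begin{equation}\label{onesided}
\phi(x^0+x)\ge-m\exp(h\|x\|_1)\qquad\text{for }\|x\|_1\le12k.
\end{equation}
This is trivial if the left side is nonnegative. Otherwise $w^0+x$ is feasible, and
(\ref{onesided}) follows from maximality.

\emph{Step 2: minors and cycles at $x^0$.} Let
$H=\big((I-C\diag(u+x^0))^{-1}C\big)_V$. Then
\[
\phi(x^0+x)=\phi(x^0)\det(I-H\diag(x))=\phi(x^0)\Big(1+\sum_{j\ge1}\pi_j(x)\Big),
\]
where $\pi_j$ is homogeneous of degree $j$. Take $T\subseteq V$ with $|T|=j\ge1$,
and $0<r\le12k$. By (\ref{onesided}), the function
\[
\sigma\mapsto\phi(x^0+r\sigma/j)+m\exp(hr),\qquad\sigma\in\{\pm1\}^T,
\]
is nonnegative. So its coefficient of $\prod_{l\in T}\sigma_l$ is at most its mean
in absolute value. That is, $|\det H_T|(r/j)^j\le2\exp(hr)$. Since
$\sum_{|T|=j}\prod_{l\in T}|x_l|\le\|x\|_1^j/j!$, we get
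\begin{equation}\label{parts}
|\pi_j(x)|\le2\exp(hr)\,(\mathrm e\|x\|_1/r)^j.
\end{equation}
With $r=1/h$, this gives $\sum_{j\ge1}|\pi_j(x)|<1$ for $\|x\|_1\le1/(20h)$. By
(F1), $\rho_s(H_T)\le20h|T|$, and by (F3), $\zeta(H_T)\le120h|T|$. A closed walk
decomposes into cycles. Hence, for $j\le J$ and any $l_1,\dots,l_j\in V$,
\begin{equation}\label{walk}
|H_{l_1l_2}H_{l_2l_3}\cdots H_{l_jl_1}|\le(120Q^5)^j.
\end{equation}

\emph{Step 3: choice of the selection.} For a random selection $V'$, put
$\tilde d=qP_{V'}d$ and $z=\tilde d-d$. Then $\|\tilde d\|_\infty\le k/N$ and
$\|z\|_1\le2k$. For fixed $\psi\in\mathbb{R}^V$, the number $\psi^Tz$ is a sum of
$N$ terms. They are $20$-wise independent, have mean zero, and are bounded by
$2k\|\psi\|_\infty/N$. In the expansion of the $20$th moment, a nonzero term
involves at most $10$ groups, so there are at most $N^{10}10^{20}$ such terms. By
Markov's inequality,
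\begin{equation}\label{sampler}
|\psi^Tz|\le kN^{-1/4}\|\psi\|_\infty
\end{equation}
fails with probability at most $20^{20}N^{-5}$. We can therefore fix $V'$ so that
(\ref{sampler}) holds for the vector $(H_{ll})_l$ and for all the vectors
$(H_{il}H_{li'})_l$ with $i,i'\in V$. There are at most $N^4+1$ of these.

Let $Z=\diag(z)$ and $2\le j\le J$. Expand
\[
\tr\,(HZ)^j=\sum_{l_1,\dots,l_j}H_{l_1l_2}\cdots H_{l_jl_1}\,z_{l_1}\cdots z_{l_j},
\]
and sum first over $l_2,l_4,\dots,l_{2\lfloor j/2\rfloor}$. No two of these positions
are adjacent, so the sums factor, and (\ref{sampler}) applies to each. The maxima
that arise combine into a product along a closed walk. By (\ref{walk}),
\[
|\tr\,(HZ)^j|\le(120Q^5)^j(kN^{-1/4})^{\lfloor j/2\rfloor}(2k)^{\lceil j/2\rceil}
\le(240kQ^5N^{-1/12})^j\le10^{-j}.
\]
The bound $10^{-j}$ also holds for $j=1$, by (\ref{sampler}) for $(H_{ll})_l$.
Newton's identities now give $|\pi_j(z)|\le10^{-j}$ for $j\le J$. For the remaining
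degrees, (\ref{parts}) with $r=12k$ gives
\[
\sum_{j>J}|\pi_j(z)|\le4\exp(12kQ^2)\,2^{-Q^3}\le\tfrac1{10}.
\]
Thus $\phi(x^0+z)/\phi(x^0)\in[\frac12,2]$. Since $\phi(x^0)\le\delta$, the point
$x^1=x^0+z=\tilde d+w^0$ satisfies $\phi(x^1)\le2\delta$.

\emph{Step 4: return to a zero.} If $\phi(tx^1)=0$ for some $t\in[0,1]$, take
$d'=t\tilde d$ and $w=tw^0$. Otherwise $\ln\phi(tx^1)$ falls by at least
$Q-\ln4\ge Q/2$ as $t$ goes from $0$ to $1$. Since $\|x^1\|_1\le2k$, there are
$t\in[0,1]$ and $l\in V$ with $|\partial_l\phi(tx^1)|\ge Q\phi(tx^1)/(4k)$. As
$\phi$ is affine in coordinate $l$, we have $\phi(tx^1+\eta e_l)=0$ for some
$|\eta|\le4k/Q$. Take $d'=t\tilde d$ and $w=tw^0+\eta e_l$. In both cases
$\|w\|_1\le6k/Q\le Q^{-1/2}$.
\end{proof}

We now iterate the lemma, taking roughly a square root of the number of indices at
each step. Repeated reduction by limited independence is a familiar device in
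pseudorandomness; see \cite{GMRTV}.

\begin{theorem}\label{thm:family}
For $1\le L\le n$ one can construct, deterministically and in time
$\mathcal T(n,L)$, a family $\mathcal F(n,L)$ of subsets of $[n]$, each of size at most
$60n/L$, with the following property. For every $C\in\mathbb{R}^{n\times n}$ and
$\tau>0$,
\begin{equation}\label{family}
\zeta(C)\le\tau,\quad\rho_s(C)\ge L\tau\quad\Longrightarrow\quad
\rho_s(C_S)\ge\tau\ \text{ for some }S\in\mathcal F(n,L).
\end{equation}
In particular,
\[
\frac{\rho_s(C)}{L}\le
\max\Big\{\zeta(C),\ \max_{S\in\mathcal F(n,L)}\rho_s(C_S)\Big\}\le6\rho_s(C).
\]
\end{theorem}

\begin{proof}
For $L<2$ take $\{[n]\}$. Let $L\ge2$. Pad $C$ with zero rows and columns so that
its order is a power of two $n_0<2n$. This changes neither $\zeta$ nor $\rho_s$, and
the added indices can be deleted from the sets at the end. Put $k=2n_0/L\ge2$.

\emph{Construction.} Put $n_{i+1}=2^{\lceil(\log_2n_i)/2\rceil}$, so that
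$\sqrt{n_i}\le n_{i+1}\le\sqrt{2n_i}$. Let $s\ge0$ be the first index with
$n_{s+1}<(20k)^{200}$. Then $n_s<(20k)^{400}$. For $i<s$ we have
$n_i\ge n_{i+1}^2/2>2^{2000}$, and therefore
\begin{equation}\label{sum}
\sum_{i<s}n_i^{-1/800}\le\tfrac12.
\end{equation}
Consider all chains $[n_0]=V_0\supset V_1\supset\dots\supset V_s$ in which
$V_{i+1}$ is a selection of $V_i$ of size $n_{i+1}$. There are at most
$\prod_{i=1}^sn_i^{20}\le n_0^{40}$ of them. For each chain define
\[
\omega_j=\tfrac1{800}\log_2n_i\quad(j\in V_i\setminus V_{i+1},\ i<s),\qquad
\omega_j=1\quad(j\in V_s),
\]
and put into $\mathcal F(n,L)$ every set with $\omega(S)\le15k$.

\emph{Size.} All weights are at least $1$, so $|S|\le15k\le60n/L$. For a fixed
chain there are at most $(n_s+1)^{15k}=k^{O(k)}$ choices of $S\cap V_s$. The number
of choices of $S\setminus V_s$ is at most
\[
2^{2400\cdot15k}\prod_{j\notin V_s}\big(1+2^{-2400\omega_j}\big)
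\le2^{O(k)}\exp\Big(\sum_{i<s}n_i\cdot n_i^{-3}\Big)=2^{O(k)}.
\]
The admissible sets are closed under taking subsets, so they can be listed in
polynomial time per set.

\emph{Proof of (\ref{family}).} By homogeneity and (F2), assume $\tau=\frac12$ and
$|c_{ij}|\le\frac12$. By (F1), $f(d)=0$ for some $d$ with
$\|d\|_\infty\le2/L=k/n_0$. Apply Lemma \ref{lem:thin} $s$ times, starting from
$u=0$. By (\ref{sum}), the condition $\|u\|_1\le\frac12$ holds throughout. We obtain
a chain and a zero
\[
a=d^{s}+\sum_{i<s}w^{i}
\]
of $f$. Here $d^s$ is supported on $V_s$ with $\|d^s\|_\infty\le k/n_s$, and $w^i$
is supported on $V_i$ with $\|w^i\|_1\le n_i^{-1/400}$. In particular
$\|a\|_\infty\le1$. For $i<s$ we have $2^{\omega_j}\le n_i^{1/800}$ on $V_i$, so
\[
\sum_j|a_j|2^{\omega_j}\le2k+\sum_{i<s}n_i^{-1/800}\le\tfrac52k.
\]
Corollary \ref{cor:weight} gives a bad set with $\omega(S)\le15k$, which proves
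(\ref{family}). The last statement follows from (F1), (F3) and, when
$\rho_s(C)>0$, from (\ref{family}) with $\tau=\rho_s(C)/L$.
\end{proof}

\subsection{Estimates of $\oa$ and $\ob$}

Let $A$ be nonsingular and put $C=A^{-1}B$. The estimate has two ingredients. The
first is the local constant
\[
\alpha_S(t)=\max_{D\in\mathcal D}\|(A-tBDP_S)^{-1}\|\in(0,\infty].
\]
The second is a path constant. If $t\zeta(C)>1$, put $\Pi(t)=\infty$. Otherwise put
\[
\Pi(t)=\max\ \|tCe_{i_0}\|\,|tc_{i_0i_1}|\cdots|tc_{i_{l-1}i_l}|\,
\|e_{i_l}^TA^{-1}\|,
\]
where the maximum is over $l\ge0$ and distinct $i_0,\dots,i_l$.

\begin{lemma}\label{lem:path}
For $t>0$ we have $\Pi(t)\le12\,\oa(6t)$.
\end{lemma}

\begin{proof}
Assume $\oa(6t)<\infty$. Then $t\zeta(C)\le1$ by (F1) and (F3), so $\Pi=\Pi(t)$ is
finite, and we may assume $\Pi>0$. Take a maximizing path. Choose $v,w$ with
$\|v\|=\|w^T\|=1$, $w^TCe_{i_0}=\|Ce_{i_0}\|$ and
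$e_{i_l}^TA^{-1}v=\|e_{i_l}^TA^{-1}\|$. The matrix
\[
\widetilde C=\begin{pmatrix}tC&A^{-1}v\\ tw^TC/\Pi&0\end{pmatrix}
\]
has a cycle with product $\pm1$, so $\rho_s(\widetilde C)\ge\frac16$. By (F1),
$I-6\widetilde C\diag(D,\eta)$ is singular for some $D\in\mathcal D$ and
$|\eta|\le1$. Its leading block $I-6tCD$ is nonsingular, so its Schur complement
vanishes:
\[
1-\frac{6\eta}{\Pi}\,w^T\big((A-6tBD)^{-1}-A^{-1}\big)v=0.
\]
Hence $\Pi\le6\cdot2\oa(6t)$.
\end{proof}

\begin{theorem}\label{thm:formula}
Let $A$ be nonsingular and $1\le L\le n$. Then
\begin{equation}\label{formula}
\oa\ \le\ \max\Big\{\|A^{-1}\|+\Pi(2L),\ \max_{S\in\mathcal F(n,L)}\alpha_S(L)\Big\}
\ \le\ \tfrac32\,\oa(288L).
\end{equation}
\end{theorem}

\begin{proof}
Every product in $\Pi(t)$ contains at least one factor $t$. By Lemma
\ref{lem:path}, $\Pi(2L)\le\Pi(48L)/24\le\frac12\oa(288L)$. Also $\|A^{-1}\|$ and
$\alpha_S(L)$ are at most $\oa(288L)$. This proves the right inequality.

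For the left one, we may assume $\theta:=\oa-\|A^{-1}\|>\Pi(2L)$. In particular
$2L\zeta(C)\le1$. If $\oa=\infty$, then $\rho_s(C)\ge1$. By (\ref{family}) with
$\tau=1/L$ and (F1), some $S\in\mathcal F(n,L)$ has $\alpha_S(L)=\infty$.

Now let $\oa<\infty$. Write $\oa=w^T(A-BD^*)^{-1}v$ with $D^*\in\mathcal D$ and
$\|v\|=\|w^T\|=1$. Put $A'=A-vw^T/\oa$. Then $A'-BD^*$ is singular, while $A'$ is
nonsingular because $\oa>\|A^{-1}\|$. So the matrix
\[
C'=(A')^{-1}B=C+\frac{A^{-1}v\,w^TC}{\oa-w^TA^{-1}v}
\]
satisfies $\rho_s(C')\ge1$. Its entries obey
\[
L|c'_{ij}|\le\max\big\{2L|c_{ij}|,\ \|e_i^TA^{-1}\|\,\|2LCe_j\|/\theta\big\}.
\]
Consider the product of these bounds along a cycle. If the first term is the
maximum on every edge, the product is at most $1$. Otherwise, cut the cycle at the
other edges. It falls into paths, each contributing at most $\Pi(2L)/\theta<1$.
Hence $\zeta(C')\le1/L$.

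By (\ref{family}) and (F1), $A'-LBDP_S$ is singular for some
$S\in\mathcal F(n,L)$ and $D\in\mathcal D$. Thus $A-LBDP_S$ lies within distance
$1/\oa$ of a singular matrix, and $\alpha_S(L)\ge\oa$.
\end{proof}

\begin{theorem}\label{thm:main}
Given any $A,B$ and $1\le K\le n$, one can compute, deterministically and in time
$\mathcal T(n,K)$, numbers $\widehat\alpha,\widehat\beta\in(0,\infty]$ with
\[
\oa\le\widehat\alpha\le2\,\oa(K),\qquad\ob\le\widehat\beta\le2\,\ob(K).
\]
For each fixed $c>0$, the time is polynomial when $K\ge c\,n\log\log n/\log n$.
\end{theorem}

\begin{proof}
If $A$ is singular, return $\infty$. Otherwise, note that the determinant and the
adjugate of $A-tBDP_S$ are affine in each entry of $D$. So $\alpha_S(t)$ is finite
exactly when the determinants at the $2^{|S|}$ sign choices are nonzero and have one
sign. In that case every inverse is a convex combination of the inverses at the
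sign choices, and the maximum is attained at one of them.

If $K<288$, use this with $S=[n]$ to evaluate $\oa$. If $K\ge288$, evaluate the
middle term of (\ref{formula}) with $L=K/288$. When $2L\zeta(C)\le1$, no cycle
increases a path product, so $\Pi(2L)$ is found by a shortest-path computation in
$(\max,\times)$ arithmetic. For $p=2$, round each norm upward with relative error at
most $\frac1{10}$. The factor $\frac32$ then stays below $2$.

Finally, $\ob(t)$ is the constant $\oa(t)$ of the pair $(A^T,B^T)$ in the dual norm.
\end{proof}

A finite value of $\widehat\alpha$ proves unique solvability and makes (\ref{eb}) a
rigorous, computed bound. No property of $A$ or $B$ has to be known in advance.

\begin{remark}\label{rem:random}
If a small probability of an invalid bound is acceptable, the time drops to
$2^{O(n/K)}$ times a polynomial. Let $L\ge2$ and $k=2n/L$. In the proof of
(\ref{family}), replacing $C$ by a suitable $CD$ lets us take $a=(k/n)\one$ in
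Theorem \ref{thm:local}. Sets with $|S|>15k$ contribute at most
$2^{-15k}\exp(7k)\le2^{-k-1}$ to (\ref{local}). So a random set is bad and has at
most $15k$ elements with probability at least $2^{-31k-1}$. The proof of Theorem
\ref{thm:formula} applies (\ref{family}) to one matrix, which does not depend on the
family. Hence $2^{O(k)}$ random sets can replace $\mathcal F(n,L)$.
\end{remark}

\section{Perturbation bound}

Let $E\ge0$ be a matrix of tolerances, and consider all the equations
\begin{equation}\label{pert}
(A+\Delta A)y-(B+\Delta B)|y|=b+\Delta b,\qquad|\Delta A|+|\Delta B|\le E.
\end{equation}
The perturbation bound of \cite[Theorem 3.2]{WuLi} contains the constant $\oa$ of
the perturbed pair. We give one computable bound that covers all admissible
perturbations. Put
\[
\mathcal X=\{BD+\Delta:\ D\in\mathcal D,\ |\Delta|\le E\},
\]
\[
R=R(A,B,E)=\inf\{t\ge0:\ A-tX\text{ is singular for some }X\in\mathcal X\}.
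\]
The matrices $(A+\Delta A)-(B+\Delta B)D$ are exactly the matrices $A-X$ with
$X\in\mathcal X$. So $R>1$ holds if and only if all the equations (\ref{pert}) are
uniquely solvable for every right-hand side. For $E=0$ and nonsingular $A$, we have
$R=1/\rho_s(A^{-1}B)$. For $B=0$, $R$ is the componentwise distance to singularity,
also called the radius of regularity \cite{PR,Rump99}.

For nonsingular $A$, let $\mathcal C=A^{-1}\mathcal X$. The columns of a matrix in
$\mathcal C$ vary independently. Column $j$ ranges over $G_j[-1,1]^{n+1}$, where
$G_j=A^{-1}[\,Be_j,\ \diag(Ee_j)\,]$. The second part of the next lemma is a form of
Rohn's regularity criterion \cite{Rohn89}.

\begin{lemma}\label{lem:lp}
Let $W=|A^{-1}B|+|A^{-1}|E$. Then $\max_{C\in\mathcal C}\zeta(C)=\zeta(W)$. For
$\tau>0$, one can decide whether $\rho_s(C_S)<\tau$ for all $C\in\mathcal C$ by
solving $2^{|S|}$ linear programs of polynomial size.
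\end{lemma}

\begin{proof}
We have $W_{ij}=\max_{C\in\mathcal C}|c_{ij}|$, and a cycle uses each column at most
once. This gives the first claim.

The set $\mathcal C$ is closed under $C\mapsto CD$ for $D\in\mathcal D$. By (F1), the
condition in the second claim says that every $\tau I-C_S$ is nonsingular. Let $Z_j$
be the compact convex set of possible columns $j$ of $\tau I-C_S$. Some matrix of
this form is singular if and only if
$0\in\operatorname{conv}\bigcup_{j\in S}\sigma_jZ_j$ for some
$\sigma\in\{\pm1\}^S$. By strict separation, this fails for a given $\sigma$ exactly
when
\[
\tau\sigma_jy_j\ge1+\|G_j^Ty\|_1\qquad(j\in S)
\]
has a solution $y$ supported on $S$. This is a linear feasibility problem.
\end{proof}

\begin{theorem}\label{thm:radius}
Let $1\le K\le n$. There is a deterministic test, running in time $\mathcal T(n,K)$,
that accepts if $R>K$ and rejects if $R\le1$. Within the same time bound one can
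recognize the cases $R=0$ and $R=\infty$, and otherwise compute $t$ with
$t<R\le2Kt$.
\end{theorem}

\begin{proof}
Reject if $A$ is singular. If $K<6$, apply Lemma \ref{lem:lp} with $S=[n]$ and
$\tau=1$. Otherwise put $L=K/6$, and accept exactly when
\[
\zeta(W)\le1/L\quad\text{and}\quad\rho_s(C_S)<1/L\ \text{ for all }
C\in\mathcal C,\ S\in\mathcal F(n,L).
\]
If $R>K$, then $\rho_s(C)<1/(6L)$ on $\mathcal C$, and the test accepts by (F1) and
(F3). If $R\le1$, then some $C\in\mathcal C$ has $\rho_s(C)\ge1$, and the test rejects
by (\ref{family}).

The case $R=0$ means that $A$ is singular. Otherwise (F2) and (F3) give
$\zeta(W)/6\le1/R\le n\zeta(W)$. So $R=\infty$ exactly when $\zeta(W)=0$, and in the
remaining case $|\log R|$ is polynomially bounded. Run the test on $(A,tB,tE)$ for
decreasing powers of two $t$, starting above $R$. The first accepted value satisfies
$t<R\le2Kt$.
\end{proof}

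\begin{cor}
The sign-real spectral radius, and the componentwise distance to singularity with
arbitrary weights, can be approximated within a factor $O(n\log\log n/\log n)$ in
deterministic polynomial time.
\end{cor}

Let $\Theta(t)$ be the entrywise maximum of $|(A-tX)^{-1}|$ over $X\in\mathcal X$.
If $t\ge R$, set all its entries to $\infty$.

\begin{theorem}\label{thm:pert}
Given $A,B,E$, $\varepsilon>0$ and $1\le K\le n$, one can compute, deterministically
and in time $\mathcal T(n,K)$, a matrix $U$ with
\[
\Theta(1)\le U\le\Theta(K)+\varepsilon\one\one^T.
\]
If $U$ is finite, then each equation (\ref{pert}) has a unique solution $y^*$, and
\begin{equation}\label{comp}
|x-y^*|\le U\big(|r(x)|+E|x|+|\Delta b|\big)\qquad\text{for all }x\in\mathbb{R}^n.
\end{equation}
In particular, $|x^*-y^*|\le U(E|x^*|+|\Delta b|)$.
\end{theorem}

\begin{proof}
Run the test of Theorem \ref{thm:radius}. If it rejects, then $R\le K$, and we
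return $\infty$. If it accepts, then $R>1$. As in the proof of Theorem
\ref{thm:main}, each $\Theta_{ij}(1)$ is attained at extreme values of the entries
of $D$ and $\Delta$. Cramer's rule therefore gives an upper bound $\Gamma$ of
polynomial bit length.

Fix $i,j$, and bisect the interval $[\,|(A^{-1})_{ij}|,\Gamma\,]$. We keep its lower
end at most $\Theta_{ij}(K)$ and its upper end at least $\Theta_{ij}(1)$. At a
midpoint $\gamma$, run the test with $A$ replaced by each of
$A\pm\gamma^{-1}e_je_i^T$. For nonsingular $A-X$,
\[
\det(A\pm\gamma^{-1}e_je_i^T-X)=\det(A-X)\big(1\pm\gamma^{-1}((A-X)^{-1})_{ij}\big).
\]
If either test rejects, then the left side vanishes for some $X\in K\mathcal X$, and so
$\Theta_{ij}(K)\ge\gamma$. If both accept, then $((A-X)^{-1})_{ij}$ avoids
$\pm\gamma$ on the connected set $\mathcal X$. It lies in $(-\gamma,\gamma)$ at $X=0$,
so $\Theta_{ij}(1)<\gamma$. Stop when the interval has length at most $\varepsilon$,
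and let $U_{ij}$ be its upper end.

Finally, $|x|-|y^*|=D(x-y^*)$ for some $D\in\mathcal D$. Hence, for some
$X\in\mathcal X$,
\[
(A-X)(x-y^*)=r(x)+\Delta A\,x-\Delta B\,|x|-\Delta b.
\]
This gives (\ref{comp}).
\end{proof}

\section{Optimality of the estimates}

We combine a reduction from Max-Cut, of the kind used in \cite{PR,Rump97}, with an
amplification step. Let $\Sigma=\Sigma_\ell$ be the matrix of order $\ell$ with
entries $\operatorname{sign}(i-j)$. This is Rump's extremal example
\cite[Lemma 5.6]{Rump97}.

\begin{lemma}\label{lem:tanh}
If $d\in(-1,1)^\ell$ and $D=\diag(d)$, then
\begin{equation}\label{skew}
\det(I-\Sigma D)=\tfrac12\prod_i(1+d_i)+\tfrac12\prod_i(1-d_i)>0
\end{equation}
and
\[
\varphi(d):=\one^TD(I-\Sigma D)^{-1}\one=\tanh\Big(\sum_i\operatorname{artanh}d_i\Big).
\]
\end{lemma}

\begin{proof}
The function $c\mapsto\det(I-(\Sigma+c\one\one^T)D)$ is affine. At $c=\pm1$ the
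matrix is triangular, with determinant $\prod_i(1\mp d_i)$. This gives (\ref{skew}).
The same function equals $\det(I-\Sigma D)(1-c\varphi(d))$. Hence
$(1+\varphi)/(1-\varphi)=\prod_i(1+d_i)/(1-d_i)$, which is the second claim.
\end{proof}

\begin{theorem}\label{thm:hard}
Let a loopless multigraph with $\mu$ edges have maximum cut size $\kappa$. Let
$1\le\theta\le\mu$, $K\ge1$ and $n\ge6K\mu\lceil\log_2(2\mu)\rceil$ be integers. In
time polynomial in $n$ one can construct $B\in\mathbb Q^{n\times n}$ such that, with
$A=I$,
\[
\kappa\le\theta\ \Longrightarrow\ \oa(K)<\infty,\qquad
\kappa>\theta\ \Longrightarrow\ \oa=\infty.
\]
\end{theorem}

\begin{proof}
Discard isolated vertices. Let $Y$ be an oriented edge--vertex incidence matrix, and
put
\[
C_0=\begin{pmatrix}0&\one\one^T/(2\theta)\\ Y&0\end{pmatrix}.
\]
This matrix has order at most $3\mu$, and
$\det(I-C_0\diag(x,y))=1-y^TYx/(2\theta)$. The maximum of $y^TYx$ over
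$\|x\|_\infty,\|y\|_\infty\le t$ is $2\kappa t^2$. So the determinant has a zero in
this cube exactly when $\kappa t^2\ge\theta$.

Let $\lambda=\lceil\log_2(2\mu)\rceil$ and $\ell=2K\lambda$. Put
\[
C=C_0\otimes\one\one^T+I\otimes\Sigma_\ell,\qquad B=C/(2K),
\]
where the second factors have order $\ell$, and pad $B$ with zeros to order $n$. Let
$d$ consist of blocks $d^i\in(-1,1)^\ell$. Sylvester's determinant identity gives
\[
\det(I-C\diag(d))=\det\big(I-C_0\diag(\varphi(d^i))_i\big)\prod_i\det(I-\Sigma\diag(d^i)).
\]
If $\kappa\le\theta$, this never vanishes, because $|\varphi(d^i)|<1$. Hence
$\oa(K)<\infty$.

Let $\kappa\ge\theta+1$. For $\|d\|_\infty\le1/(2K)$, the numbers $\varphi(d^i)$
independently take every value in $[-\tanh\lambda,\tanh\lambda]$. Since
$\sinh^2\lambda\ge\mu\ge\theta$, we have
$\tanh^2\lambda\ge\theta/(\theta+1)\ge\theta/\kappa$. So the determinant vanishes
for some such $d$, and $\oa=\infty$.
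\end{proof}

We use the \emph{satisfiability hypothesis} (SH) in the following form
\cite{SH,MIT}: for no $\varepsilon>0$ can 3SAT with $m$ clauses be decided in
deterministic time $2^{O(m^{1-\varepsilon})}$. The stronger exponential time
hypothesis is not needed.

\begin{cor}\label{cor:hard}
Let $0<\varepsilon<\gamma\le1$ be fixed.
\begin{enumerate}
\item If $\mathrm P\ne\mathrm{NP}$, there is no polynomial-time
$n^{1-\varepsilon}$-estimator.
\item Under SH, there is no polynomial-time $n/(\log n)^{1+\varepsilon}$-estimator.
\item Under SH, no $n^{1-\gamma}$-estimator runs in time
$2^{O(n^{\gamma-\varepsilon})}$ times a polynomial.
\end{enumerate}
\end{cor}

\begin{proof}
The standard reduction through not-all-equal satisfiability turns a formula with $m$
clauses into a Max-Cut instance with $\mu=O(m)$ edges \cite[Chapter 9]{Pap}. By
Theorem \ref{thm:hard}, a $K(n)$-estimator decides this instance as soon as
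$n/\lceil K(n)\rceil\ge6\mu\lceil\log_2(2\mu)\rceil$. In the three cases this can be
arranged with
\[
n=\mu^{O(1)},\qquad\log n=O\big((\mu\log\mu)^{1/(1+\varepsilon)}\big),\qquad
n^\gamma=O(\mu\log\mu),
\]
respectively. Each resulting running time contradicts the stated assumption.
\end{proof}

For comparison, Theorem \ref{thm:main} gives a polynomial-time
$n/(\log n)^{1-o(1)}$-estimator, and an $n^{1-\gamma}$-estimator with exponent
$O(n^\gamma\log n)$. The lower bounds also apply to tests as in Theorem
\ref{thm:radius}, with either $E=0$ or $B=0$. For the second case, use the interval
matrix $\left(\begin{smallmatrix}I&B\\ D&I\end{smallmatrix}\right)$, $D\in\mathcal D$,
built from the matrix $B$ of Theorem \ref{thm:hard}.

\section{An application}

The LCP asks for $z$ with $\min\{z,Mz+q\}=0$. Let $\Lambda$ range over the diagonal
matrices with entries in $[0,1]$, and put
\[
c(M)=\max_\Lambda\|(I-\Lambda+\Lambda M)^{-1}\|.
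\]
This constant is finite exactly when $M$ is a $P$-matrix. In that case the solution
$z^*$ satisfies $\|z-z^*\|\le c(M)\|\min\{z,Mz+q\}\|$ \cite{CX06}. The constant
$c(M)$ also dominates the perturbation constant
$\max_\Lambda\|(I-\Lambda+\Lambda M)^{-1}\Lambda\|$ of \cite{CX07}.

\begin{theorem}
Given any $M$ and $1\le K\le n$, one can compute, deterministically and in time
$\mathcal T(n,K)$, a number $\widehat c$ with
\[
c(M)\le\widehat c\le2\max\Big\{\|(I-\Lambda+\Lambda M)^{-1}\|:\
\Lambda=\diag(\lambda),\ |\lambda_i-\tfrac12|\le\tfrac K2\Big\}.
\]
It is finite whenever $M+I$ is nonsingular and $\rho_s((M-I)(M+I)^{-1})<1/K$. A
finite value proves that $M$ is a $P$-matrix.
\end{theorem}

\begin{proof}
With $A=(M+I)/2$, $B=(M-I)/2$ and $D=I-2\Lambda$, we have
$I-\Lambda+\Lambda M=A-DB$. Apply Theorem \ref{thm:main} for $\ob$, and then (F1).
\end{proof}

\section{An example}

Let $n\ge4$, $A=I$ and $B=2\Sigma_n/n$. By (\ref{skew}), $\oa(t)<\infty$ for all
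$t<n/2$. On the other hand,
\[
\det(I-t\Sigma_n)=\tfrac12\big((1+t)^n+(1-t)^n\big)
\]
vanishes at the imaginary point $t=\mathrm i\tan(\pi/2n)$. Hence
$\rho(B)\ge\frac2n\cot\frac{\pi}{2n}\ge1$. Each condition in (\ref{three}) implies
$\rho(A^{-1}B)<1$. So all three fail, and they still fail after any diagonal scaling.

Now apply Theorem \ref{thm:formula} with $L=n/4$ in the $\infty$-norm. Here
$2LC=\Sigma_n$, so $\Pi(2L)=1$. Every set in $\mathcal F(n,L)$ has at most $240$
elements, and Lemma \ref{lem:apriori} gives $\alpha_S(L)\le2^{|S|}$. The estimate
(\ref{formula}) is therefore computed in polynomial time, and it is bounded
independently of $n$.

\section{Conclusion}

Cycle products and an explicit family of small principal submatrices give rigorous
error and perturbation bounds for AVEs of any matrix type. In deterministic
polynomial time, the bounds are finite for all equations that remain uniquely
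solvable when $B$ and the tolerances are enlarged by the factor
$n\log\log n/\log n$. Under SH, the power of $\log n$ in this factor cannot be
increased.

Two limitations remain. The constants in Section 2.2 are very large, so the result
identifies what is computable in polynomial time rather than giving a practical
method. We also have not removed the factor $\log\log n$ without the randomization of
Remark \ref{rem:random}.

\end{document}
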